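\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}

\title{The Memory Cost of Fairness in the Multi-objective Contextual Bandit Problem with Similarity Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study how much memory a learner needs in order to be fair to the Pareto front. On a $d$-dimensional similarity space, Pareto Contextual Zooming has $\tilde O(T^{(d+1)/(d+2)})$ Pareto regret and stores a table of polynomial size. Without fairness and without contexts, logarithmic memory is known to give the same regret. We show that this saving is impossible once every part of the Pareto front must receive a constant fraction of its proportional share of the rounds. With $S$ bits of memory (at least polylogarithmic), $d_x$ context dimensions and $\lceil\log^2T\rceil$ objectives, the minimax Pareto regret of fair learners is
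\[
\tilde\Theta\Big(T^{\frac{d+1}{d+2}}+T^{\frac{2d+1}{2d+2}}S^{-\frac1{2d+2}}+TS^{-\frac1{d_x}}\Big).
\]
The middle term is the cost of fairness. It implies that the optimal rate requires $\tilde\Omega(T^{d/(d+2)})$ bits, and that without contexts, polylogarithmic memory doubles the dimension in the regret. We also prove that a polynomial cost appears already with four objectives, and that there is none with two.
\end{abstract}

\section{INTRODUCTION}

When rewards have several objectives, many arms can be optimal at once, each offering a different compromise. Tur\u{g}ay, \"Oner and Tekin \cite{pcz} study this situation when the expected rewards are Lipschitz in the context and the arm. They ask the learner to keep its Pareto regret small and to treat the Pareto optimal arms fairly. Their algorithm, Pareto Contextual Zooming (PCZ), has Pareto regret $\tilde O(T^{(1+d_p)/(2+d_p)})$, where the Pareto zooming dimension $d_p$ equals the dimension $d$ of the similarity space in the worst case. Their lower bound makes all objectives identical, so fairness plays no role in it.

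PCZ keeps statistics for each of its active balls, and there are polynomially many of these. One may hope to remove this table. For one objective and no contexts, $O(\log T)$ bits suffice for the optimal regret \cite{zhu}. The same then holds for the Pareto regret, which is at most the regret in any single objective. However, optimizing a single objective neglects most of the Pareto front. We ask whether a learner can have low regret, small memory and fairness together.

In general it cannot, and we determine the trade-off. Our main result is a lower bound of $\tilde\Omega(T(TS)^{-1/(2d+2)})$ for fair learners with $S$ bits when there are at least $\log^2T$ objectives. For a fixed number $d_r$ of objectives it holds with a loss of $6/\sqrt{d_r}$ in the exponent. The reason is that a fair learner must play many different arms, and checking that one of them is undominated requires a search through much of the arm set. A search can be shared only among the arms that fit in memory. We match the lower bound with an algorithm called Pareto Touring (PT).

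Two further results concern few objectives. With four objectives, fairness already has a polynomial cost. With two, a variant of PT is fair and, up to logarithmic factors, does as well as any learner with the same memory. Table~\ref{tab} illustrates the results.

Section 2 reviews earlier work and Section 3 defines the model. PT is described in Section 4 and analyzed in Section 5. The lower bounds are in Section 6, and Section 7 lists what remains open. Standard arguments are deferred to the appendix.

\section{RELATED WORK}

Three lines of work are relevant: multi-objective bandits, bandits with limited memory, and time-space trade-offs.

\begin{table}[t]
\caption{Effective dimension $d_e$ in the minimax regret $T^{(1+d_e)/(2+d_e)}$ with no contexts and polylogarithmic memory. Fair means $\alpha$-fair for a small constant $\alpha$.}
\label{tab}
\centering
\begin{tabular}{lllll}
\toprule
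Source & Objectives & Fair & Lower bound & Upper bound\\
\midrule
\cite{slivkins,zhu} & any & No & $d$ & $d$\\
This paper & $2$ & Yes & $d$ & $d$\\
This paper & $3$ & Yes & $d$ & $d+1$\\
This paper & $4$, with $d\ge2$ & Yes & $d+1$ & $d+2$\\
This paper & $k^2\ge4$, with $d\ge k(k-1)$ & Yes & $d+(k-1)^2$ & $d+k^2-2$\\
This paper & $2d$ & Yes & $2d-1$ & $2d$\\
This paper & $\lceil\log^2T\rceil$ & Yes & $2d$ & $2d$\\
\bottomrule
\end{tabular}
\end{table}

The Pareto regret and the aim of spreading plays over the Pareto front go back to \cite{drugan}. PCZ combines them with contextual bandits in metric spaces \cite{lu,slivkins}. The Pareto regret alone is bounded through single-objective regret in \cite{xuklabjan,guan}. On the basis of experiments, \cite{guan} suggests that fairness may be a source of hardness that scalar bandits lack. For finitely many arms, \cite{xu} bounds the divergence between the realized allocation and the uniform allocation on the Pareto front. These works do not restrict memory.

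Scalar stochastic bandits need very little memory, both for finitely many arms \cite{liau} and for Lipschitz rewards \cite{zhu}. PT borrows from these works the idea of rescanning the arms at increasing accuracy. Polynomial memory lower bounds are known when access to the arms is also restricted, through the number of passes \cite{agarwal} or of batches \cite{huang,lyu}. The closest is \cite{lyu}, where optimal regret in Lipschitz bandits requires the product of memory and the number of batches to be $\tilde\Omega(T^{d/(d+2)})$. Our learner is fully adaptive and may play any arm in any round.

Our lower bounds use the method of Borodin and Cook \cite{borodin}, which cuts time into periods and takes a union bound over the memory state at the start of each. This method gives quadratic trade-offs for listing unique elements \cite{beame} and for Boolean matrix-vector products \cite{klauck}. Our random construction is in the spirit of the latter, and our product construction counts outputs as in \cite{hong}. The additional work here is to realize such problems as Lipschitz Pareto fronts, and to handle noisy queries, interleaved contexts, and a learner that may omit most correct outputs and produce many wrong ones. The two variants of PT adapt block nested loops \cite{skyline} and divide and conquer \cite{kung}, both classical ways to compute the maxima of a point set.

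\section{PROBLEM DESCRIPTION}

We use the model of \cite{pcz} with ${\cal X}=[0,1]^{d_x}$ and ${\cal Y}=[0,1]^{d_y}$, where $d_x\ge0$, $d_y\ge1$ and $d:=d_x+d_y$. All norms and distances refer to the maximum norm. In round $t\le T$, a context $x_t$ is drawn uniformly and independently of the past, as in the experiments of \cite{pcz}. The learner sees $x_t$, picks $y_t\in{\cal Y}$ and observes $r_t=\mu_{y_t}(x_t)+\kappa_t\in\mathbb R^{d_r}$. Each coordinate of $\kappa_t$ is $1$-sub-Gaussian given the past and $(x_t,y_t)$.

\begin{assumption}\label{as}
Each objective $(x,y)\mapsto\mu^i_y(x)$ is $1$-Lipschitz with values in $[0,1]$.
\end{assumption}

A vector $v$ dominates $v'$ if $v\ge v'$ coordinatewise and $v\ne v'$. The Pareto front ${\cal O}(x)$ consists of the arms whose expected reward given $x$ is not dominated by that of another arm. The Pareto suboptimality gap (PSG) and the Pareto regret are
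\[
\Delta_y(x):=\max_{y'}\min_i\big(\mu^i_{y'}(x)-\mu^i_y(x)\big),\qquad \Reg(T):=\sum_{t=1}^T\Delta_{y_t}(x_t).
\]

In \cite{pcz}, fairness is assessed by dividing the Pareto front into bins and counting the plays in each. We turn this test into a definition, which we keep weak so that the lower bounds apply widely.

\begin{defn}[Fairness]\label{def:fair}
A \emph{bin} is a measurable set $A\subset\{(x,y):y\in{\cal O}(x)\}$. Its \emph{share} is $\lambda_A:=T\vol(A)$, and $T_A$ is the number of rounds with $(x_t,y_t)\in A$. A learner is \emph{$\alpha$-fair} if, on every instance and for every bin with $\lambda_A\ge1$,
\[
\E\min\{T_A,\lambda_A\}\ge\alpha\lambda_A .
\]
\end{defn}

The minimum rules out a learner that picks one Pareto optimal arm at random and plays it forever. Random Selection, which always plays a uniform arm, is $1/2$-fair because $\E T_A=\lambda_A$ and $\E|T_A-\lambda_A|\le\sqrt{\lambda_A}$. So the definition only asks that each bin get a constant fraction of what it would get with no learning at all.

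\begin{defn}[Memory]
An \emph{$S$-bit learner} has a state $\sigma_t\in\{0,1\}^S$, where $S\ge1$. It draws $y_t$ from a distribution determined by $(t,\sigma_t,x_t)$, and $\sigma_{t+1}$ from a distribution determined by $(t,\sigma_t,x_t,y_t,r_t)$.
\end{defn}

Thus the clock and computation within a round are free. Throughout, $d$ and $\alpha$ are constants, $T$ is sufficiently large and $d_r\le T$. The notation $\tilde O$ hides powers of $d_r\log T$, and $\tilde\Omega$ hides powers of $\log T$. When $d_x=0$ we set $S^{-1/d_x}:=0$. The upper bounds assume $S\ge S_0:=C(d_r+\log T)\log T$ for a large constant $C$.

\section{THE LEARNING ALGORITHM}

PT takes a resolution $r=2^{-H}$ with $H\ge1$. It partitions ${\cal X}$ into $L=r^{-d_x}$ context cells and ${\cal Y}$ into $N=r^{-d_y}$ arm cells, all of side $r$. Each context cell has its own copy of Algorithm~\ref{alg}, which advances only when the context falls in that cell.

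Fix a context cell. Let $v_j$ be the expected reward at the centers of this cell and of arm cell $j$. For vectors $z$ and $v$, define
\[
g_z(v):=\min_i\big(v^{(i)}-z^{(i)}\big),\qquad \phi(z):=\max_jg_z(v_j),\qquad \delta_j:=\phi(v_j).
\]
Both $g_z$ and $\phi$ are $1$-Lipschitz. By Assumption~\ref{as}, for $x$ in the context cell and $y$ in cell $j$,
\begin{equation}\label{eq:gap}
\|\mu_y(x)-v_j\|\le r/2,\qquad|\Delta_y(x)-\delta_j|\le r .
\end{equation}
PT uses four routines. The accuracies $s$ and $\rho$ range over $1,\frac12,\frac14,\dots,r$.

\begin{itemize}
\item \textsc{Measure}$(j,s)$ plays the center of cell $j$ for $n_s:=\lceil32s^{-2}\log(2d_rT^3)\rceil$ rounds and returns the average reward $\hat v$. Rewards are clipped to $[-T,T]$. Rewards and averages are rounded to multiples of $r/16$, so every stored number takes $O(\log T)$ bits.
\item \textsc{Serve}$(j)$ plays independent uniform arms of cell $j$ for $Q$ rounds.
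\item \textsc{Scan} takes a test and a depth $\rho$, and goes through the arm cells in order. It measures each cell at $s=1,\frac12,\dots,\rho$ and leaves the cell as soon as a measurement fails the test. A cell that never fails is a \emph{survivor}. It is handed to the caller at once, together with its last measurement.
\item \textsc{Height}$(Z)$ computes an estimate $h_z$ of $\phi(z)$ for each $z\in Z$. It starts from $h_z=g_z(0)$. For $\rho=1,\frac12,\dots,r$, it scans to depth $\rho$ with the test ``$g_z(\hat v)\ge h_z-3s$ for some $z\in Z$''. After each scan, it replaces each $h_z$ by the largest $g_z(\hat v)$ among the survivors.
\end{itemize}

\begin{algorithm}[h]
\caption{Pareto Touring (one context cell)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $Q\leftarrow Q_0:=\lfloor T/(4JLN)\rfloor$, where $J=1$ for batch tours and $J=21^{d_r-1}$ for sweep tours
\STATE Repeat tours of the chosen kind, doubling $Q$ after each
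\STATE \textbf{Batch tour with batch size $B$:}
\FOR{each of $\lceil N/B\rceil$ batches of at most $B$ consecutive arm cells}
\FOR{$s=1,\frac12,\dots,r$}
\STATE $z_j\leftarrow\textsc{Measure}(j,s)$ for every $j$ still in the batch
\STATE Run \textsc{Height} on these vectors, and drop every $j$ with $h_{z_j}>3s$
\ENDFOR
\STATE \textsc{Serve} every cell left in the batch
\ENDFOR
\STATE \textbf{Sweep tour, where $I:=r\mathbb Z\cap[-1,1]$:}
\FOR{each $w\in\{0\}\times I^{d_r-2}$}
\FOR{each $a\in I$ in bisection order}
\STATE Compute $h_z$ for $z=(a,w)$ as described in the text
\STATE \textsc{Scan} to depth $r$ with the test ``$\|\hat v-z-h_z\one\|\le4s$'', and \textsc{Serve} every survivor
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

A batch tour checks $B$ cells at a time against the whole arm set. A sweep tour instead moves along the Pareto front in the reward space. The bisection order starts with $a=\pm1$, for which $h_z$ is computed by \textsc{Height}$(\{z\})$. It then visits, depth first, the midpoints of the dyadic subintervals of $[-1,1]$ of length at least $2r$.

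When the midpoint $a$ of $[a^-,a^+]$ is visited, the estimates $h^\pm$ for $(a^\pm,w)$ are on the stack. Put
\[
h_0:=\max\{h^+,\,h^--(a-a^-)\},\qquad \tau_w(v):=v^{(1)}-\min_{i\ge2}\big(v^{(i)}-z^{(i)}\big).
\]
The function $\tau_w$ is $2$-Lipschitz and does not depend on $a$. PT runs a \emph{restricted} \textsc{Height}$(\{z\})$, which has two changes. The test also requires $\tau_w(\hat v)\in[a^--2s,a^++2s]$, and the maximum that defines each new $h_z$ also includes $h_0$. The restriction ensures that each cell is measured accurately for only a few values of $a$.

\section{REGRET ANALYSIS}

Let $G$ be the event that every completed \textsc{Measure}$(j,s)$ returns a vector within $s$ of $v_j$, and that every context cell occurs at least $T/(2L)$ times. We first describe the behavior of PT on $G$.

\begin{lemma}\label{lem:height}
On $G$, every call of \textsc{Height}, restricted or not, returns values with $|h_z-\phi(z)|\le r$. A cell that passes its test at accuracy $s$ has $\delta_j\le6s$.
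\end{lemma}
\begin{proof}
We show by induction that the error of $h_z$ is at most $2\rho$ before the scan of depth $\rho$, and at most $\rho$ after it. The initial error is at most $1$. In an unrestricted call, a cell attaining $\phi(z)$ satisfies $g_z(\hat v)\ge\phi(z)-s\ge h_z-3s$ for all $s\ge\rho$, so it survives. Every survivor has $g_z(\hat v)\le\phi(z)+\rho$. This proves the induction step.

In a restricted call, $h^\pm$ are accurate to $r$ by induction over the calls. Since $\phi(a,w)$ is nonincreasing in $a$ and $\phi(a,w)+a$ is nondecreasing, $h_0\le\phi(z)+r$. Let $v_j$ attain $\phi(z)$. If $\tau_w(v_j)\in[a^-,a^+]$, then $j$ survives as before. If $\tau_w(v_j)>a^+$, then $g_{(a^+,w)}(v_j)=\phi(z)$. If $\tau_w(v_j)<a^-$, then $g_{(a^-,w)}(v_j)=\phi(z)+a-a^-$. In the last two cases $h_0\ge\phi(z)-r$, so the induction step holds again.

Finally, a cell $j$ that passes has $g_z(v_j)\ge h_z-4s\ge\phi(z)-6s$ for some $z$. Maximizing the inequality $g_z(v_{j'})\ge g_{v_j}(v_{j'})+g_z(v_j)$ over $j'$ gives $\delta_j\le\phi(z)-g_z(v_j)\le6s$.
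\end{proof}

\begin{lemma}\label{lem:tour}
On $G$, a tour has the following properties.
\begin{enumerate}
\item[(i)] If completed, it serves every cell with $\delta_j\le r$. It serves no cell more than $J$ times.
\item[(ii)] Served cells have $\delta_j\le6r$, and cells measured at accuracy $s$ have $\delta_j\le12s$.
\item[(iii)] Each cell is measured at accuracy $s$ at most $Ps/r$ times. Here $P=O(H^2\lceil N/B\rceil)$ for a batch tour and $P=O(H^2(3/r)^{d_r-2})$ for a sweep tour.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $\delta_j\le1$ always, and that a scan measures a cell at accuracy $s<1$ only after it has passed at accuracy $2s$.

In a batch tour, $|h_{z_j}-\delta_j|\le r+s\le2s$. So a cell with $\delta_j\le r$ is never dropped, and a cell kept at accuracy $s$ has $\delta_j\le5s$. Each batch uses at most $(H+1)^2$ scans. Together with Lemma~\ref{lem:height}, this gives (i)--(iii).

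For a sweep tour, put $z'_j:=v_j-v_j^{(2)}\one$, so that $\phi(z'_j)=\delta_j+v_j^{(2)}$. The tour visits some $z$ with $\|z-z'_j\|\le r/2$. If $\delta_j\le r$, then $|h_z-v_j^{(2)}|\le5r/2$. Hence $\|v_j-z-h_z\one\|\le3r$, and $j$ is served.

Conversely, suppose that $j$ passes the test $\|\hat v-z-h_z\one\|\le4s$. Then $\|v_j-z-h_z\one\|\le5s$. Since $\phi(z+h_z\one)\le r$, we get $\delta_j\le6s$. Since $z^{(2)}=0$, we get $\|z-z'_j\|\le10s$. For $s=r$ this leaves at most $21^{d_r-1}$ choices of $z$. This proves (i) and (ii).

For (iii), fix $w$ and $j$. There are $O(H/r)$ scans, which settles $s=1$. By the last paragraph, $j$ passes at accuracy $s$ in $O(s/r)$ of the serving scans. It passes at accuracy $s$ in a restricted \textsc{Height} only if $\tau_w(v_j)$ is within $4s$ of $[a^-,a^+]$. This holds for $O(s/r)$ intervals at each of the $H+1$ bisection depths, and each call has $H+1$ scans. The two unrestricted calls add $O(H)$ scans. It remains to sum over at most $(3/r)^{d_r-2}$ values of $w$.
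\end{proof}

\begin{lemma}\label{lem:pt}
If $4PLNn_r\le T/\log^2T$ and $J$ is a constant, then PT is $1/(16J)$-fair and $\E\Reg(T)=O(rT)$.
\end{lemma}
\begin{proof}
Appendix A shows that $\Pr(G^c)\le3T^{-2}$. We work on $G$. Some cell has $\delta_j=0$, and $Q_0\ge1$, so each copy starts $O(\log T)$ tours. We have $n_s\le2n_r(r/s)^2$. By Lemma~\ref{lem:tour} and \eqref{eq:gap}, the measurements of one tour take at most $\sum_sNP(s/r)n_s\le4PNn_r$ rounds, and their regret is at most $\sum_sNP(s/r)n_s\cdot13s=O(HPNn_rr)$. Summed over tours and copies, this regret is $O(rT)$. Each serving round costs at most $7r$. This proves the regret bound.

The first tour takes at most $T/(4L)+JNQ_0\le T/(2L)$ rounds, so every copy completes it. By \eqref{eq:gap}, it serves every context-arm cell that contains a Pareto optimal pair. PT uses $x_t$ only through its cell. Hence we may draw $Q_0$ independent uniform points in each context-arm cell in advance, and use them as $(x_t,y_t)$ when that cell is first served.

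Let $Y$ be the number of these points in a bin $A$ with $\lambda_A\ge1$. Then $T_A\ge Y$ on $G$. Also $\E Y\in[\lambda_A/(8J),\lambda_A/4]$ and $\E Y^2\le\E Y+(\E Y)^2$. Since $\min\{Y,\lambda_A\}\ge Y-Y^2/(4\lambda_A)$,
\[
\E\min\{T_A,\lambda_A\}\ge\tfrac{11}{16}\E Y-3T^{-2}\lambda_A\ge\lambda_A/(16J).\qedhere
\]
\end{proof}

PT also treats the front evenly in a two-sided sense. On $G$, all but $O(T/\log T)$ rounds are serving rounds. Because $Q$ doubles, any two cells that meet the front over the same context cell receive numbers of serving rounds within a factor $3J$ of each other.

\begin{theorem}\label{thm:batch}
For every $d_r$ and $S\ge S_0$, there is a $1/16$-fair $S$-bit learner with
\[
\E\Reg(T)=\tilde O\Big(T^{1-\frac1{d+2}}+T(TS)^{-\frac1{2d+2}}+TS^{-\frac1{d_x}}\Big).
\]
\end{theorem}
\begin{proof}
With batch tours, one copy needs at most $BS_0$ bits. If $S\ge LS_0$, take $B=\lfloor S/(LS_0)\rfloor$, so that $\lceil N/B\rceil\le1+2S_0LN/S$. The condition of Lemma~\ref{lem:pt} becomes $\tilde O(r^{-d-2}+r^{-2d-2}/S)\le T$. Both conditions hold for a dyadic $r=\tilde O(T^{-1/(d+2)}+(TS)^{-1/(2d+2)}+S^{-1/d_x})$. If this $r$ exceeds $1/2$, use Random Selection.
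\end{proof}

\begin{theorem}\label{thm:sweep}
For every fixed $d_r\ge2$ and every $S\ge S_0$, there is a $(21^{1-d_r}/16)$-fair $S$-bit learner with
\[
\E\Reg(T)=\tilde O\Big(T^{1-\frac1{d+d_r}}+TS^{-\frac1{d_x}}\Big).
\]
\end{theorem}
\begin{proof}
With sweep tours, one copy stores $O(d_r+H)$ numbers, which fit in $S_0$ bits. Choose $r$ as above, now subject to $S\ge LS_0$ and $\tilde O(r^{-d-d_r})\le T$.
\end{proof}

\section{LOWER BOUND}

Two of the terms in Theorem~\ref{thm:batch} are unrelated to fairness. The first is the classical rate \cite{lu,slivkins}, and the last is the cost of remembering one good arm per context. Appendix B gives the routine proof of the following lemma.

\begin{lemma}\label{lem:base}
Every $S$-bit learner has $\E\Reg(T)=\Omega(T^{1-1/(d+2)}+TS^{-1/d_x})$ on some instance.
\end{lemma}

\subsection{The Hard Instances}

Partition ${\cal X}$ and ${\cal Y}$ into $L=n^{d_x}$ and $N=n^{d_y}$ cells of side $1/n$, and index the arm cells by $\{1,\dots,n\}^{d_y}$. The \emph{core} of a cell is the concentric closed cube of side $1/(2n)$. Let $A_{c,j}$ be the product of the cores of context cell $c$ and arm cell $j$. For $\gamma\le1/(16n)$, define the bump
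\[
\psi_{c,j}:=\max\{0,\ \gamma-\tfrac12\dist(\cdot,A_{c,j})\}.
\]
It is $\frac12$-Lipschitz, equals $\gamma$ on $A_{c,j}$, and vanishes outside the cell $(c,j)$.

The instances contain many candidate cells. Each is Pareto optimal unless a bump is hidden in one of $k$ large groups of other cells.

\begin{defn}[Layout]
A \emph{code} is a set ${\cal K}\subset\{0,\dots,R\}^b$ whose words all have the same coordinate sum. A \emph{layout} consists of pairwise disjoint sets of arm cells with labels $z(j)\in\mathbb Z^{kb}$, as follows.
\begin{enumerate}
\item[(i)] For each $e=(l,\omega)\in\{1,\dots,k\}\times{\cal K}$ there is a \emph{group} of $M$ cells. Their common label $z(e)$ has $\omega$ in the $l$th block of $b$ coordinates and $R$ in all other coordinates.
\item[(ii)] There is a set of \emph{candidates}. Each candidate $p$ has a label $z(p)=(\omega_1,\dots,\omega_k)\in{\cal K}^k$. The $k$ groups $(l,\omega_l)$ are its \emph{threats}.
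\end{enumerate}
The layout has \emph{slope} $\Gamma\ge1$ if $\|z(j)-z(j')\|\le\Gamma\|j-j'\|$ for all labeled cells. We write $f(u)$ for the largest number of candidates whose threats all lie in one set of at most $u$ groups.
\end{defn}

Distinct words with equal sums are incomparable. Therefore
\begin{equation}\label{eq:threat}
\min_i\big(z^{(i)}(e)-z^{(i)}(p)\big)\ \begin{cases}=0&\text{if $e$ is a threat of $p$,}\\ \le-1&\text{otherwise.}\end{cases}
\end{equation}

We use $m:=kb\le d_r$ objectives with independent standard Gaussian noise. Any further objectives are exact copies of the first, noise included. Put $\gamma:=1/(16\Gamma n)$. Assign the value $\gamma z(p)$ to the core of each candidate $p$, and $\gamma(z(e)-\frac12\one)$ to the cores in each group $e$. The cores of $j\ne j'$ are at distance at least $\|j-j'\|/(2n)$, and their values differ by at most $2\gamma\Gamma\|j-j'\|$. So the assignment is $\frac14$-Lipschitz. A real Lipschitz function on a subset of a metric space extends with the same constant \cite{mcshane}. Let $\tilde\mu$ be such an extension of each coordinate, and put
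\[
\bar\mu(y):=\tilde\mu(y)-\tfrac14\dist(y,\text{labeled cores})\,\one .
\]
Then $\bar\mu$ is $\frac12$-Lipschitz, and $\bar\mu(y)$ is coordinatewise at most the value of a labeled core nearest to $y$.

The hidden parameter $\theta$ is drawn as follows. Independently for each context cell $c$ and group $e$, the pair $(c,e)$ is \emph{active} with probability $1/(2k)$. If it is active, a cell $\theta_{c,e}$ of the group is chosen uniformly. The expected reward is
\[
\mu_y(x):=\bar\mu(y)+\sum_{(c,e)\text{ active}}\psi_{c,\theta_{c,e}}(x,y)\,\one .
\]
The bumps have disjoint supports, so $\mu$ is $1$-Lipschitz. Each coordinate of $\bar\mu$ varies by at most $\frac12$. Hence Assumption~\ref{as} holds after adding a constant vector independent of $\theta$, which we omit.

\begin{lemma}\label{lem:inst}
Let $p$ be a candidate. If no threat of $p$ is active in $c$, then $A_{c,p}$ is a bin. Otherwise every pair in $A_{c,p}$ has PSG at least $\gamma/2$.
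\end{lemma}
\begin{proof}
Let $x$ be in the core of $c$. Every $\mu_{y'}(x)$ is at most a vector of one of three kinds: $\gamma z(p')$ for a candidate $p'$, $\gamma(z(e)-\frac12\one)$ for a group $e$, or $\gamma(z(e)+\frac12\one)$ for a group $e$ active in $c$. The first kind cannot dominate $\gamma z(p)$, because the coordinate sums are equal. By \eqref{eq:threat}, the second kind cannot either, and the third can only if $e$ is a threat of $p$. If a threat $e$ is active, the core of $\theta_{c,e}$ has value $\gamma(z(e)+\frac12\one)\ge\gamma z(p)+\frac\gamma2\one$.
\end{proof}

\subsection{What Can Be Done in One Period}

Put $\xi:=\log^4T$. In this subsection we fix a layout with $k,b\le4\log T$ and at least $c_0N$ candidates, where $c_0>0$ is a constant. We also fix an integer $u$ and assume that
\begin{equation}\label{eq:cond}
T\ge\xi n^d,\qquad u\ge\xi\max\Big\{1,\frac SL\Big\},\qquad N\ge\xi f(u)\max\Big\{1,\frac{T}{uLMn^2}\Big\}.
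\end{equation}
Each $A_{c,p}$ that is a bin has share $\lambda:=T(2n)^{-d}\ge1$. Define
\[
\beta:=\frac{\alpha c_0}{2^{d+6}},\qquad U:=\frac{\beta uL}2,\qquad \nu:=\Big\lceil\frac1{100m\gamma^2\log T}\Big\rceil,\qquad \ell:=\min\Big\{T,\Big\lfloor\frac{UM\nu}2\Big\rfloor\Big\}.
\]
Fewer than $\nu$ visits to a cell reveal little about it, so in $\ell$ rounds the learner can search at most $U$ pairs $(c,e)$. Since $\nu=\Omega(n^2/\log^3T)$, condition \eqref{eq:cond} gives
\begin{equation}\label{eq:cons}
U\ge160k^2(S+3\log T),\qquad \ell/L=\Omega(\xi),\qquad f(u)\,T/\ell=O(N/\log T).
\end{equation}

A \emph{period} is a fixed interval of at most $\ell$ rounds. Give each pair of a context cell $c$ and a candidate $p$ the weight
\[
w_{c,p}:=\min\{1,\ (\text{number of plays in $A_{c,p}$ during the period})/\lambda\}.
\]
Let $W$ be the total weight, and let $W^-$ be the total weight of the pairs with an active threat. The next lemma says that a learner that serves many candidates in one period also serves many dominated ones.

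\begin{lemma}\label{lem:period}
Let $W_0:=Lf(u)+2\beta\ell/\lambda$. For every $S$-bit learner and every period, $W\le2W_0+40kW^-$ with probability at least $1-3T^{-3}$ over $\theta$ and the run.
\end{lemma}
\begin{proof}
\emph{Step 1: regular transcripts.} The transcript is the list of triples $(x_t,y_t,r_t)$ in the period. For a cell $(c,j)$, write $\psi_t=\psi_{c,j}(x_t,y_t)$ and define the likelihood ratio
\[
\Lambda_{c,j}:=\exp\sum_{t\text{ in the period}}\Big(\psi_t\langle\one,r_t-\bar\mu(y_t)\rangle-\frac m2\psi_t^2\Big).
\]
Call the transcript \emph{regular} if each context cell occurs at most $2\ell/L$ times, and $\Lambda_{c,j}\ge\frac12$ for each cell visited fewer than $\nu$ times.

By \eqref{eq:cons} and \eqref{eq:chernoff}, the first requirement fails with probability at most $T^{-3}$. For the second, the bumps are nonnegative, so $\log\Lambda_{c,j}\ge X-V/2$, where $X=\sum_t\psi_t\langle\one,\kappa_t\rangle$ and $V=m\sum_t\psi_t^2$. Fewer than $\nu$ visits imply $V\le1/(100\log T)$, and then $\Lambda_{c,j}<\frac12$ forces $X\le-\frac12$. By \eqref{eq:mart}, these two events occur together with probability at most $T^{-12}$. There are $n^d\le T$ cells. So the transcript is regular with probability at least $1-2T^{-3}$.

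Let $F$ be the event that the transcript is regular and $W>2W_0+40kW^-$. It remains to show that $\Pr(F)\le T^{-3}$.

\emph{Step 2: the posterior from a fixed state.} Let $\Pr_\sigma$ refer to the experiment in which $\theta$ is drawn from the prior and the learner is put in the fixed state $\sigma$ at the start of the period. In this experiment, the likelihood of the transcript as a function of $\theta$ is proportional to $\prod_{(c,e)\text{ active}}\Lambda_{c,\theta_{c,e}}$. Hence the pairs $(c,e)$ remain independent given the transcript.

Fix a regular transcript with $W>2W_0$. Call $(c,e)$ \emph{searched} if at least half of the cells $(c,j)$ with $j$ in group $e$ are visited at least $\nu$ times. There are at most $2\ell/(M\nu)\le U$ searched pairs. For any other pair, the posterior odds of being active are at least
\[
\frac1{2k}\cdot\frac1M\sum_{j\text{ in group }e}\Lambda_{c,j}\ge\frac1{8k}.
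\]
So it is active with posterior probability at least $1/(10k)$.

\emph{Step 3: spreading the weight.} The \emph{load} of $(c,e)$ is the sum of $w_{c,p}$ over the candidates $p$ that $e$ threatens. The loads add up to $kW$, so at most $U$ pairs have load above $kW/U$. \emph{Mark} these pairs and the searched pairs. There are at most $2U=\beta uL$ marks.

At most $\beta L$ context cells have more than $u$ marks. By regularity, they carry total weight at most $2\beta\ell/\lambda$. In any other context cell, at most $f(u)$ candidates have all their threats marked. Therefore the pairs $(c,p)$ with an unmarked threat have total weight at least $W-W_0\ge W/2$.

Assign the weight of each such pair to one of its unmarked threats, and let $a_{c,e}$ be the amount that $(c,e)$ receives. These amounts are determined by the transcript. They are at most $kW/U$ each, and their sum is at least $W/2$. Moreover,
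\[
W^-\ge\sum_{(c,e)\text{ active}}a_{c,e}.
\]
Under the posterior, the right side is a sum of independent terms with mean at least $W/(20k)$. By \eqref{eq:chernoff} and \eqref{eq:cons}, it is at most $W/(40k)$ with probability at most $\exp(-U/(160k^2))\le2^{-S}T^{-3}$. Thus $\Pr_\sigma(F)\le2^{-S}T^{-3}$ for every $\sigma$.

\emph{Step 4: the actual state.} Given $\theta$, the transcript depends on earlier rounds only through the state at the start of the period. Hence
\[
\Pr(F)=\E_\theta\sum_\sigma\Pr(\text{the state is }\sigma\mid\theta)\,{\Pr}_\sigma(F\mid\theta)\le\sum_\sigma{\Pr}_\sigma(F)\le T^{-3}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:layout}
Under \eqref{eq:cond}, every $\alpha$-fair $S$-bit learner has $\E\Reg(T)=\Omega(T/(k\Gamma n))$ for some $\theta$.
\end{lemma}
\begin{proof}
Cut the horizon into $\lceil T/\ell\rceil\le\min\{T,2T/\ell\}$ periods. All sums below are over these periods. By Lemma~\ref{lem:inst}, $A_{c,p}$ is a bin with probability at least $\frac12$. For each such $\theta$, fairness gives $\E[\sum w_{c,p}\mid\theta]\ge\alpha$, because $\min\{1,\cdot\}$ is subadditive. So $\E\sum W\ge\alpha c_0LN/2$. Since $\sum W\le T$ always, Lemma~\ref{lem:period} yields
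\[
\frac{\alpha c_0LN}2\le\frac{4Lf(u)T}{\ell}+\frac{8\beta T}{\lambda}+40k\,\E\sum W^-+\frac3T .
\]
The first term on the right is $o(LN)$ by \eqref{eq:cons}, and the second equals $\alpha c_0LN/8$. Hence $\E\sum W^-=\Omega(LN/k)$. By Lemma~\ref{lem:inst}, $\Reg(T)\ge\frac\gamma2\lambda\sum W^-$. Finally, $\lambda LN=2^{-d}T$.
\end{proof}

\subsection{Two Layouts}

The first layout chooses the threats at random, so that searching $u$ groups clears not many more than $u$ candidates.

\begin{theorem}\label{thm:many}
For $d_r\ge2$, every $\alpha$-fair $S$-bit learner has, on some instance,
\[
\E\Reg(T)=\tilde\Omega\Big(T^{1-6/\sqrt{d_r}}\,(TS)^{-\frac1{2d+2}}\Big).
\]
\end{theorem}
\begin{proof}
Put
\[
n_0:=(TS)^{\frac1{2d+2}},\qquad k:=\min\big\{\lfloor\sqrt{d_r/2}\rfloor,\lceil\log_2T\rceil\big\},\qquad R:=\lceil T^{1/k}\rceil .
\]
Then $R^2\le4T^{6/\sqrt{d_r}}$, so it suffices to prove a bound of $\tilde\Omega(T/(R^2n_0))$. Lemma~\ref{lem:base} gives this unless $Rn_0\le T^{1/(d+2)}$ and $S\ge n_0^{d_x}$, which we now assume. In particular, $n_0^d/S=T/n_0^{d+2}\ge1$.

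Take $n:=\lceil\xi^3Rn_0\rceil$ and $u:=\lceil\xi S/n_0^{d_x}\rceil$. The first two conditions in \eqref{eq:cond} hold. Also $N\ge\xi^3Rn_0^{d_y}$, so
\begin{equation}\label{eq:room}
\frac N{uR}\ge\frac{\xi^2}2\cdot\frac{n_0^d}S .
\end{equation}
Since $uR\le N\le T\le R^k$, there is a code with $uR$ words of the form $(q,R\one-q)$, where $q\in\{1,\dots,R\}^k$. It needs $kb=2k^2\le d_r$ objectives. Form the $kuR$ groups arbitrarily, with $M:=\lfloor N/(2kuR)\rfloor$ cells each. The remaining cells, at least $N/2$ of them, are the candidates. Any labeling has slope $R$.

Label the candidates independently and uniformly from ${\cal K}^k$. A fixed set of at most $u$ groups contains all threats of a given candidate with probability at most $R^{-k}\le1/N$. It does so for $i$ or more candidates with probability at most $1/i!\le2^{1-i}$. There are at most $2^{kuR}$ sets of groups. Taking $i=kuR+2$ shows that some labeling has $f(u)\le kuR+1\le2kuR$.

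By \eqref{eq:room}, $N\ge\xi f(u)\,n_0^d/S$. Moreover $uM\ge N/(4kR)\ge n_0^{d_y}$, so $T/(uLMn^2)\le T/n_0^{d+2}=n_0^d/S$. This verifies the third condition in \eqref{eq:cond}. Lemma~\ref{lem:layout} gives regret $\Omega(T/(kRn))=\tilde\Omega(T/(R^2n_0))$.
\end{proof}

The second layout reads the threats off the coordinates of the candidate. It needs only a few objectives and has constant slope.

\begin{theorem}\label{thm:few}
Let $k\ge2$ and $a\ge1$ be integers with $ka\le d_y$ and $k(a+1)\le d_r$. Every $\alpha$-fair $S$-bit learner has, on some instance,
\[
\E\Reg(T)=\tilde\Omega\Big(T\,(TS^{k-1})^{-\frac1{d+2+(k-1)(d_x+a)}}\Big).
\]
\end{theorem}
\begin{proof}
Write the claimed bound as $\tilde\Omega(T/n_0)$. With $\eta:=n_0^{d_x+a}/S$, we have $T=n_0^{d+2}\eta^{k-1}$. By Lemma~\ref{lem:base}, we may assume that $n_0\le T^{1/(d+2)}$, so $\eta\ge1$, and that $S\ge n_0^{d_x}$. Take $n':=\lceil\xi^3n_0\rceil$, $n:=(2k+1)n'$ and $u:=\lceil\xi S/n_0^{d_x}\rceil$. The first two conditions in \eqref{eq:cond} hold.

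Let $R:=an'$, and use the words $\omega(q):=(q,R-\sum_iq_i)$ for $q\in\{1,\dots,n'\}^a$. Place copies $0,\dots,k$ of $\{1,\dots,n'\}^{d_y}$ in the grid of arm cells, with gaps of $n'$ cells between them. The cells of copy $0$ are the candidates, so $c_0=(2k+1)^{-d_y}$. A candidate is labeled by splitting its first $ka$ coordinates into $k$ blocks and applying $\omega$ to each. For $l\ge1$, group $(l,\omega(q))$ consists of the cells of copy $l$ whose first $a$ coordinates within that copy equal $q$. Thus $M=(n')^{d_y-a}$.

The slope is $a$, because $\omega$ is $a$-Lipschitz and labels in different copies differ by at most $an'$. A set of $u$ groups contains all threats of at most $u^k$ labels, so
\[
f(u)\le u^k(n')^{d_y-ka}\le N(\xi^2\eta/2)^{-k}.
\]
Also $uLMn^2\ge n_0^{d+2}/\eta$, so $T/(uLMn^2)\le\eta^k$. The third condition in \eqref{eq:cond} follows, and Lemma~\ref{lem:layout} completes the proof.
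\end{proof}

\begin{corollary}
Consider the minimax expected Pareto regret of $\alpha$-fair $S$-bit learners, where $S\ge S_0$.
\begin{enumerate}
\item[(i)] If $\log^2T\le d_r\le\log^{O(1)}T$ and $\alpha\le1/16$, it is
\[
\tilde\Theta\Big(T^{\frac{d+1}{d+2}}+T^{\frac{2d+1}{2d+2}}S^{-\frac1{2d+2}}+TS^{-\frac1{d_x}}\Big).
\]
The memory needed for regret $\tilde O(T^{(d+1)/(d+2)})$ is $\tilde\Theta(T^{d/(d+2)})$.
\item[(ii)] If $d_r=2$ and $\alpha\le1/336$, the same formula holds without the middle term. The memory needed is $\tilde\Theta(T^{d_x/(d+2)})$, as it is without fairness.
\item[(iii)] If $d_r\ge4$ and $d_y\ge2$, the memory needed is $\tilde\Omega(T^{(d_x+1)/(d+2)})$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), combine Theorems~\ref{thm:batch} and \ref{thm:many} with Lemma~\ref{lem:base}, noting that $T^{-6/\sqrt{d_r}}\ge e^{-6}$. For (ii), combine Theorem~\ref{thm:sweep} with Lemma~\ref{lem:base}. For (iii), take $k=2$ and $a=1$ in Theorem~\ref{thm:few}.
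\end{proof}

\section{CONCLUSION}

Fairness separates multi-objective bandits with similarity information from their scalar counterpart when memory is limited. With $\log^2T$ objectives, a fair learner that attains the worst-case rate of PCZ needs, up to logarithmic factors, one bit for every cell of the similarity space at resolution $T^{-1/(d+2)}$. Our bounds match for two objectives and for polylogarithmically many, from $\log^2T$ on. They leave a gap for each fixed $d_r\ge3$. In particular, we do not know whether fairness has a polynomial memory cost with three objectives. The bounds are worst-case bounds on the cube, and an instance-dependent trade-off in terms of the Pareto zooming numbers is also open.

\section*{APPENDIX}

\subsection*{APPENDIX A - CONCENTRATION INEQUALITIES}

Suppose that each $\zeta_t$ is conditionally $1$-sub-Gaussian and that $a_t$ is determined before $\zeta_t$ is drawn. The exponential supermartingale gives, for $x,v>0$ and either sign,
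\begin{equation}\label{eq:mart}
\Pr\Big(\pm\sum_ta_t\zeta_t\ge x,\ \sum_ta_t^2\le v\Big)\le e^{-x^2/(2v)} .
\end{equation}
If $X$ is a sum of independent variables with values in $[0,a]$, the Chernoff bounds state that
\begin{equation}\label{eq:chernoff}
\Pr(X\le x/2)\le e^{-x/(8a)}\ \text{ if }\E X\ge x,\qquad \Pr(X\ge2x)\le e^{-x/(3a)}\ \text{ if }\E X\le x .
\end{equation}

We now bound $\Pr(G^c)$ under the condition of Lemma~\ref{lem:pt}. Consider the measurement that starts in a given round, and let $s$ be its accuracy. By \eqref{eq:mart}, the probability that it is completed with average noise above $s/4$ in absolute value in some objective is at most $2d_re^{-n_ss^2/32}\le T^{-3}$. There are $T$ possible starting rounds. Some reward is clipped with probability at most $2d_rTe^{-(T-1)^2/2}\le T^{-2}$. Outside these events, each measurement has error at most $r/2+s/4+r/16\le s$. Finally, $T/L\ge n_r$, so by \eqref{eq:chernoff} some context cell occurs fewer than $T/(2L)$ times with probability at most $Le^{-n_r/8}\le T^{-2}$. Hence $\Pr(G^c)\le3T^{-2}$.

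\subsection*{APPENDIX B - PROOF OF LEMMA \ref{lem:base}}

We use the cells and bumps of Section 6.1 with $\gamma=1/(16n)$. All objectives are copies of one objective, which has standard Gaussian noise and mean $\sum_c\psi_{c,\theta_c}$. The $\theta_c$ are independent random arm cells. A round costs $\gamma$ whenever $x_t$ is in the core of some $c$ and $y_t$ is outside cell $\theta_c$. In both cases below we show that the expected regret is $\Omega(\gamma T)$.

For the first term, take $n=\lceil T^{1/(d+2)}\rceil$ and let each $\theta_c$ be uniform. Fix $c$ and the other coordinates of $\theta$. Let $P_j$ be the law of the run when $\theta_c=j$, and $P_0$ its law with no bump in $c$. Then $\mathrm{KL}(P_0\|P_j)$ is at most $\gamma^2/2$ times the expected number of visits to $(c,j)$ under $P_0$. Its average over $j$ is at most $\gamma^2T/(2n^d)\le1/512$. By Pinsker's inequality, the average total variation distance is at most $1/32$.

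Let $T_c$ count the rounds with $x_t$ in the core of $c$, and let $F_j$ be the event that more than half of them use arm cell $j$. The $F_j$ are disjoint, so the average of $P_j(F_j)$ is at most $1/2+1/32$. By \eqref{eq:chernoff}, $T_c\ge T(2n)^{-d_x}/2$ with probability at least $0.9$. Hence context cell $c$ contributes expected regret $\Omega(\gamma T/L)$, and we sum over $c$.

For the second term, let $d_x\ge1$, take $n=\lceil(2S)^{1/d_x}\rceil$, and let each $\theta_c$ be uniform on two fixed arm cells. By independence, the mutual informations satisfy $\sum_cI(\theta_c;\sigma_t)\le S\le L/2$ bits. The context $x_t$ is independent of $(\theta,\sigma_t)$. Let $\epsilon$ be the probability that $y_t$ misses cell $\theta_c$ given that $x_t$ is in the core of $c$, averaged over $c$. Fano's inequality and the concavity of the binary entropy give $\epsilon\ge0.11$. So every round has expected regret at least $0.11\cdot2^{-d_x}\gamma$. \qed

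\end{document}
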